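# The Laws and Cycles of David Poole's Specificity

Claude

*Autonomous unpublished manuscript*

**Abstract.** David Poole's specificity is a standard criterion for choosing between arguments in defeasible reasoning. Wirth and Stolzenburg showed that neither his original relation (P1) nor its variants P2 and P3 are transitive. We determine exactly what remains of transitivity. For each of the three relations, one condition characterizes the finite reflexive relations that occur among arguments with a prescribed pattern of equal conclusions. If the conclusions are pairwise different, every finite reflexive relation occurs. In particular, "properly more specific" can be cyclic.

For P2 and P3 on finite propositional specifications, we also determine which combinations of general rules, conjunction and recursion admit cycles. In the same setting, we construct specifications of size $O(n)$ whose shortest cycle has length $3\cdot2^n$, and we prove that the existence of a cycle and membership in the transitive closure are PSPACE-complete.

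*Keywords:* Logic Programming, Defeasible Reasoning, Specificity, Computational Complexity

## 1 Introduction

A reasoner who settles conflicts by preferring the more specific argument will probably expect two things:

1. Comparisons can be chained.
2. Even if they cannot, passing again and again to a properly more specific argument never leads back to the start.

The classical model-theoretic notion of specificity is due to Poole [1985]. It was formalized by Simari & Loui [1992], studied by Stolzenburg et al. [2003], and built into defeasible logic programming by García & Simari [2004].

Wirth & Stolzenburg [2013, Theorem 5.10] refuted the first expectation. They distinguish three versions P1, P2, P3 of the notion and give one specification on which none of them, and none of their strict parts, is transitive. They then replace Poole's relation with a quasi-ordering CP; the journal version [2016] adds a further revision. The three arguments of their counterexample form a chain in which one comparison is missing. This leaves open whether the second expectation holds, and which laws Poole's relation does obey. We know of no earlier answer to either question.

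In this paper, we first isolate the cause of non-transitivity and exhibit a cycle (§3). In §4, we characterize the finite patterns of comparisons and conclusions that occur under each of P1, P2, P3 (Theorem 4.5). Among arguments with pairwise different conclusions, reflexivity is the only constraint. The theorem of Wirth and Stolzenburg corresponds to one relation on three elements.

The remaining results concern P2 and P3 on finite propositional specifications. In §5, we classify the eight languages obtained by admitting or forbidding general rules, conjunction and recursion (Theorem 5.6).

In §6, we turn to the transitive closure. Wirth & Stolzenburg [2013, §8] consider it as a repair of P3, but see no efficient decision method. We show that deciding it is PSPACE-complete, as is deciding whether there is a cycle (Theorem 6.8), and that all cycles of a cyclic specification can be exponentially long. Goldsmith et al. [2008] proved analogous PSPACE-completeness results for CP-nets, a different formalism for preferences. We conclude with §7.

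## 2 Basic Notions and Notation

The framework is that of Wirth & Stolzenburg [2013].

### 2.1 Specifications and Arguments

A *literal* is an atom or a negated atom. A *rule* consists of a literal, its *head*, and a possibly empty conjunction of literals, its *condition*. We identify a literal with the rule that has this head and an empty condition. For a set $\Gamma$ of rules, the *theory* $\mathfrak T(\Gamma)$ is the least set of literals closed under all instances of these rules.

A *specification* consists of a set $\Pi^{\rm F}$ of literals (*facts*), a set $\Pi^{\rm G}$ of *general rules* (written with $\Leftarrow$), and a set $\Delta$ of *defeasible rules* (written with $\leftarrow$). We put $\Pi:=\Pi^{\rm F}\cup\Pi^{\rm G}$.

The *size* of a finite propositional specification is its number of occurrences of literals. Such a specification is *non-recursive* if the literals can be linearly ordered so that the head of each rule comes after all literals of its condition.

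**Definition 2.1 (Argument, Activation).** Let $\mathcal A$ be a set of ground instances of rules from $\Delta$, and let $L$ be a literal.

- $(\mathcal A,L)$ is an *argument* with *conclusion* $L$ if $L\in\mathfrak T(\mathcal A\cup\Pi)$. It is *minimal* if no proper subset of $\mathcal A$ gives an argument for $L$.
- A set $H$ of literals *activates* $(\mathcal A,L)$ if $L\in\mathfrak T(H\cup\mathcal A\cup\Pi^{\rm G})$.

Wirth and Stolzenburg call such an $H$ a "simplified activation set".

### 2.2 The Relations P1, P2 and P3

**Definition 2.2 (Poole's Specificity).** Let $X=(\mathcal A,L)$ and $X'=(\mathcal A',L')$ be arguments.

- $X\lesssim_{\rm P1}X'$ if every $H\subseteq\mathfrak T(\Pi\cup\Delta)$ that activates $X$, but not $(\mathcal A',L)$, activates $X'$.
- $X\lesssim_{\rm P2}X'$ if every $H\subseteq\mathfrak T(\Pi\cup\Delta)$ that activates $X$, but not $(\emptyset,L)$, activates $X'$.
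- $X\lesssim_{\rm P3}X'$ if $X\lesssim_{\rm P2}X'$ and, in addition, $L'\in\mathfrak T(\Pi)$ implies $L\in\mathfrak T(\Pi)$.

The smaller argument is the more specific one. All three relations are reflexive, and
$$\lesssim_{\rm P3}\ \subseteq\ \lesssim_{\rm P2}\ \subseteq\ \lesssim_{\rm P1}.$$
P2 and P3 agree on arguments whose conclusions lie outside $\mathfrak T(\Pi)$.

We write $X<_NX'$ if $X\lesssim_NX'$ and $X'\not\lesssim_NX$. An *$N$-cycle* of length $m\ge1$ is a chain $X_0<_N\dots<_NX_m=X_0$, with repetitions allowed.

On a P3-cycle, either all conclusions lie in $\mathfrak T(\Pi)$ or none does. Hence every P3-cycle is a P2-cycle.

## 3 Toward an Explanation of the Non-Transitivity

### 3.1 Closed Sets

Call $H$ *closed* if $H\subseteq\mathfrak T(\Pi\cup\Delta)$ and $\mathfrak T(H\cup\Pi^{\rm G})=H$.

**Lemma 3.1.** *Let $X=(\mathcal A,L)$ and $X'=(\mathcal A',L')$ be arguments.*

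1. *$X\lesssim_{\rm P1}X'$ iff every closed set that activates $X$ activates $(\mathcal A',L)$ or $X'$.*
2. *$X\lesssim_{\rm P2}X'$ iff every closed set that contains neither $L$ nor $L'$ and activates $X$ also activates $X'$.*

**Proof of Lemma 3.1.** For $H\subseteq\mathfrak T(\Pi\cup\Delta)$, the set $\mathfrak T(H\cup\Pi^{\rm G})$ is closed and activates the same pairs as $H$. So closed sets suffice in Definition 2.2, which gives item 1. For item 2, note that a closed set activates $(\emptyset,L)$ iff it contains $L$, and that every set containing $L'$ activates $X'$. **Q.e.d. (Lemma 3.1)**

**Corollary 3.2.** *Let $X_0\lesssim_{\rm P2}\dots\lesssim_{\rm P2}X_m$, and let $H$ be a closed set containing none of the conclusions of these arguments. If $H$ activates $X_0$, then it activates $X_m$. In particular, if $X_m=X_0$, then $H$ activates all of the arguments or none.*

### 3.2 A First Cycle

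Thus, along a chain, an activating set can be lost only after an argument whose conclusion it contains. In the counterexample of Wirth & Stolzenburg [2013, Example 5.8], this is brought about by a general rule leading from an intermediate literal of one argument to the conclusion of the next. Their device can be applied in a circle.

**Example 3.3.** Let $\Pi^{\rm F}:=\{\mathsf{guest}\}$ and $\Delta:=\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$, where
$$\begin{aligned}
\mathcal A_1&:=\{\mathsf{breakfast}\leftarrow\mathsf{guest},\ \ \mathsf{coffee}\leftarrow\mathsf{breakfast}\},\\
\mathcal A_2&:=\{\mathsf{lunch}\leftarrow\mathsf{guest},\ \ \mathsf{juice}\leftarrow\mathsf{lunch}\},\\
\mathcal A_3&:=\{\mathsf{dinner}\leftarrow\mathsf{guest},\ \ \mathsf{tea}\leftarrow\mathsf{dinner}\},\\
\Pi^{\rm G}&:=\{\mathsf{juice}\Leftarrow\mathsf{breakfast},\ \ \mathsf{tea}\Leftarrow\mathsf{lunch},\ \ \mathsf{coffee}\Leftarrow\mathsf{dinner}\}.
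\end{aligned}$$
A closed set without $\mathsf{coffee}$ that activates $(\mathcal A_1,\mathsf{coffee})$ contains $\mathsf{guest}$ or $\mathsf{breakfast}$. In both cases it activates $(\mathcal A_2,\mathsf{juice})$. So the first argument is $\lesssim_{\rm P3}$ the second. The closed set $\{\mathsf{lunch},\mathsf{tea}\}$ refutes the converse, even for P1. By symmetry, for each $N\in\{\rm P1,P2,P3\}$,
$$(\mathcal A_1,\mathsf{coffee})<_N(\mathcal A_2,\mathsf{juice})<_N(\mathcal A_3,\mathsf{tea})<_N(\mathcal A_1,\mathsf{coffee}).$$

Consequently, *every* quasi-ordering proposed as a repair of Poole's relation must give up some of its strict preferences.

## 4 The Laws of Poole's Specificity

### 4.1 Two Weak Forms of Transitivity

**Definition 4.1 (Pattern, Realization).** A *pattern* $(V,R,\lambda)$ consists of a finite set $V$, a reflexive relation $R$ on $V$, and a function $\lambda$ assigning a *label* to each element of $V$.

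An *$N$-realization* of it is a specification with pairwise different arguments $X_v$ ($v\in V$) such that, for all $u,v\in V$,

- $X_u\lesssim_NX_v$ iff $u\,R\,v$, and
- $X_u$ and $X_v$ have the same conclusion iff $\lambda(u)=\lambda(v)$.

We consider two conditions on patterns, of which the second implies the first.

**(T1)** If $u\,R\,v\,R\,w$ and $\lambda(u)=\lambda(v)$, then $u\,R\,w$.

**(T2)** If $v_0\,R\,v_1\,R\cdots R\,v_m$ and $\lambda(v_j)\in\{\lambda(v_0),\lambda(v_m)\}$ for all $j$, then $v_0\,R\,v_m$.

**Lemma 4.2.** *A pattern with a P1-realization satisfies (T1). A pattern with a P2- or P3-realization satisfies (T2).*

**Proof of Lemma 4.2.** Let $X_u\lesssim_{\rm P1}X_v\lesssim_{\rm P1}X_w=(\mathcal A',L')$, where $X_u$ and $X_v$ both have conclusion $L$. We apply Lemma 3.1(1) to both steps. A closed set activating $X_u$ activates $X_v$, because the two alternatives of that lemma coincide here. So it activates $(\mathcal A',L)$ or $X_w$. Hence $X_u\lesssim_{\rm P1}X_w$.

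In a chain as in (T2), a closed set that avoids the two outer conclusions avoids all conclusions. So (T2) for P2 follows from Corollary 3.2 and Lemma 3.1(2). The additional implication required by P3 is transitive, so (T2) holds for P3 as well. **Q.e.d. (Lemma 4.2)**

### 4.2 Realizing a Pattern

**Example 4.3.** Given a pattern, we define two specifications. Both have the facts $a,b$, an atom $c_l$ for each label $l$, and, for each $v\in V$, the rules
$$t_v\leftarrow a,\qquad c_{\lambda(v)}\Leftarrow t_v\wedge b.$$
We put $\mathcal A_v:=\{t_v\leftarrow a\}$ and $X_v:=(\mathcal A_v,c_{\lambda(v)})$.

The *first specification* has in addition, for each $x\in V$, the rules
$$q_x\leftarrow a,\qquad c_{\lambda(x)}\Leftarrow t_v\wedge q_x\quad\text{for all }v\text{ with }x\,R\,v.$$

For the *second specification*, let $S_{xy}$ be the set of elements reachable from $x$ by an $R$-chain whose labels all lie in $\{\lambda(x),\lambda(y)\}$. Besides the common rules, this specification has, for each $(x,y)\in V^2\setminus R$, the rules
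$$\begin{aligned}
q_{xy}&\leftarrow a,\\
c_{\lambda(v)}&\Leftarrow t_v\wedge q_{xy}&&\text{for all }v\in S_{xy},\\
c_l&\Leftarrow q_{xy}&&\text{for all labels }l\notin\{\lambda(x),\lambda(y)\}.
\end{aligned}$$

**Lemma 4.4.** *In both specifications, the $X_v$ are minimal arguments. Under (T1), the first is a P1-realization. Under (T2), the second is a realization for each of P1, P2, P3.*

**Proof of Lemma 4.4.** We have $\mathfrak T(\Pi)=\{a,b\}$, so the arguments $X_v$ are minimal and P2 agrees with P3 on them. All atoms lie in $\mathfrak T(\Pi\cup\Delta)$.

No $c_l$ occurs in a condition. Hence, for closed $H$, the set $\mathfrak T(H\cup\mathcal A_v\cup\Pi^{\rm G})$ equals $H$ if $a\notin H$, and otherwise equals
$$H\cup\{t_v\}\cup\{\,c_l\mid (c_l\Leftarrow t_v\wedge z)\in\Pi^{\rm G}\text{ for some }z\in H\,\}.\tag{1}$$

*First specification.* Let $u\,R\,v$, and let a closed set $H$ activate $X_u$. If $c_{\lambda(u)}\in H$, then $H$ activates $(\mathcal A_v,c_{\lambda(u)})$. Otherwise $a\in H$, and (1) leaves two cases.

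- $b\in H$. Then $H$ activates $X_v$.
- $q_x\in H$ for some $x$ with $x\,R\,u$ and $\lambda(x)=\lambda(u)$. Then $x\,R\,v$ by (T1), so $H$ activates $(\mathcal A_v,c_{\lambda(u)})$.

Thus $X_u\lesssim_{\rm P1}X_v$.

If $(u,v)\notin R$, then the closed set $\{a,q_u\}$ activates $X_u$, but together with $\mathcal A_v$ it derives no $c_l$. So $X_u\not\lesssim_{\rm P1}X_v$.

*Second specification.* Let $u\,R\,v$, and let $H$ be a closed set that contains neither $c_{\lambda(u)}$ nor $c_{\lambda(v)}$ and activates $X_u$. Then $a\in H$, and there are again two cases.

- $b\in H$. Then $H$ activates $X_v$.
- $q_{xy}\in H$ for some pair with $u\in S_{xy}$. Since $H$ is closed and $c_{\lambda(v)}\notin H$, we have $\lambda(v)\in\{\lambda(x),\lambda(y)\}$. So $v\in S_{xy}$, and $H$ activates $X_v$.

Thus $X_u\lesssim_{\rm P3}X_v$.

If $(x,y)\notin R$, consider the closed set
$$H:=\{a,q_{xy}\}\cup\{\,c_l\mid l\notin\{\lambda(x),\lambda(y)\}\,\}.$$
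It activates $X_x$, because $x\in S_{xy}$. By (T2) we have $y\notin S_{xy}$, so (1) for $v=y$ is just $H\cup\{t_y\}$. This set contains neither $c_{\lambda(x)}$ nor $c_{\lambda(y)}$, whence $X_x\not\lesssim_{\rm P1}X_y$.

The inclusions between P3, P2 and P1 complete the proof. **Q.e.d. (Lemma 4.4)**

### 4.3 The Characterization

Lemmas 4.2 and 4.4 together give our main result.

**Theorem 4.5.**

1. *A pattern has a P1-realization iff it satisfies (T1).*
2. *A pattern has a P2-realization iff it has a P3-realization iff it satisfies (T2). In this case, one realization serves for P1, P2 and P3 simultaneously.*

*The realizations can be chosen finite, propositional, non-recursive and free of negation, with minimal arguments that have one defeasible rule each.*

**Corollary 4.6.** *Every finite reflexive relation is realized, simultaneously for P1, P2 and P3, by minimal arguments with pairwise different conclusions. In the same way, every finite asymmetric relation occurs as a restriction of $<_{\rm P1}$, $<_{\rm P2}$ and $<_{\rm P3}$.*

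**Proof of Corollary 4.6.** Let $\lambda$ be injective. A chain as in (T2) then stays within $\{v_0,v_m\}$. So either $v_0=v_m$, or one of its steps is $v_0\,R\,v_m$. Hence (T2) holds. For the second claim, realize the reflexive closure of the given relation. **Q.e.d. (Corollary 4.6)**

**Corollary 4.7.** *Every P2-cycle, and hence every P3-cycle, has at least three different conclusions.*

**Proof of Corollary 4.7.** Otherwise some step $X<_{\rm P2}X'$ displays all conclusions of the cycle. Applying (T2) to the rest of the cycle gives $X'\lesssim_{\rm P2}X$, a contradiction. **Q.e.d. (Corollary 4.7)**

**Remark 4.8 (Conflicting Arguments).** One might hope to avoid these phenomena by comparing only arguments that are in conflict. To see that this fails, add the rules $\neg c_l\Leftarrow c_{l'}$, for all $l\ne l'$, to Example 4.3. Negative literals occur in no condition, so the comparisons among the $X_v$ do not change. Each theory
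$$\mathfrak T(\mathcal A_v\cup\Pi)=\{a,b,t_v,c_{\lambda(v)}\}\cup\{\neg c_l\mid l\ne\lambda(v)\}$$
is free of contradictions, but any two different conclusions are contradictory together with $\Pi$. So Corollary 4.6 also holds for non-contradictory arguments that are pairwise in conflict.

## 5 Putting Restrictions of the Language to Test

From now on, all specifications are finite and propositional, and $N\in\{\rm P2,P3\}$. We consider three features:

- *general rules*: $\Pi^{\rm G}\ne\emptyset$;
- *conjunction*: some condition has more than one literal;
- *recursion*: the specification fails to be non-recursive.

### 5.1 What Restricted Languages Still Admit

In the next three examples, $a$ is the only fact, and $\Delta$ consists of the rules of the displayed arguments. All these arguments are minimal. As $\mathfrak T(\Pi)=\{a\}$, P2 and P3 agree on them.

The first two examples have no general rules, and each argument $X$ is a chain of rules from $a$ to its conclusion $L$. A set then activates $X$ iff it meets the set $I(X)$ of atoms occurring in $X$. Hence
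$$X\lesssim_NX'\quad\text{iff}\quad I(X)\setminus\{L\}\subseteq I(X').\tag{2}$$

**Example 5.1 (Non-Transitivity with None of the Features).** Let
$$\begin{aligned}
X&:=(\{b\leftarrow a,\ c\leftarrow b\},\,c),\\
Y&:=(\{e\leftarrow a,\ b\leftarrow e\},\,b),\\
Z&:=(\{e\leftarrow a,\ f\leftarrow e,\ d\leftarrow f\},\,d).
\end{aligned}$$
By (2), $X<_NY<_NZ$, but $X\not\lesssim_NZ$.

**Example 5.2 (A Cycle with Recursion Only).** For $i\in\mathbb Z/3$, let
$$X_i:=(\{c_{i+1}\leftarrow a,\ c_i\leftarrow c_{i+1}\},\,c_i).$$
By (2), $X_0<_NX_1<_NX_2<_NX_0$.

**Example 5.3 (Arbitrary Relations).** Let $R$ be a reflexive relation on a finite set $V$, and put
$$C_v:=\{e_v\}\cup\{\,c_u\mid v\,R\,u,\ u\ne v\,\}.$$
We define $X_v:=(\mathcal A_v,c_v)$ in two ways.

*With general rules only:* let $\mathcal A_v:=\{e_v\leftarrow a,\ c_v\leftarrow e_v\}$, and let $\Pi^{\rm G}$ consist of all rules $c_u\Leftarrow e_v$ with $c_u\in C_v$.

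*With conjunction and recursion only:* let $\mathcal A_v:=\{z\leftarrow a\mid z\in C_v\}\cup\{c_v\leftarrow\bigwedge C_v\}$ and $\Pi^{\rm G}:=\emptyset$.

In both versions, $C_v$ is closed, and a closed set without $c_v$ activates $X_v$ iff it contains $a$ or includes $C_v$. If $v\,R\,u$, every such set activates $X_u$. If $(v,u)\notin R$, then $C_v$ contains none of $a,e_u,c_u,c_v$, so it activates $X_v$ but not $X_u$. Thus $X_v\lesssim_NX_u$ iff $v\,R\,u$.

### 5.2 What They Exclude

If $\Pi^{\rm G}=\emptyset$, then every subset of $\mathfrak T(\Pi\cup\Delta)$ is closed. Both of the following lemmas rest on this.

**Lemma 5.4.** *A non-recursive specification without general rules has no $N$-cycle.*

**Proof of Lemma 5.4.** Fix an ordering of the literals that witnesses non-recursiveness. Suppose $X_0<_{\rm P2}\dots<_{\rm P2}X_m=X_0$, numbered so that the conclusion $L$ of $X_0$ is the least one on the cycle.

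Let a closed set $H$ with $L\notin H$ activate $X_0$. The set $H'$ of its elements below $L$ still activates $X_0$. Moreover, $H'$ is closed and contains no conclusion of the cycle. By Corollary 3.2, $H'$ activates $X_{m-1}$, and hence so does $H$. Thus $X_0\lesssim_{\rm P2}X_{m-1}$, contradicting $X_{m-1}<_{\rm P2}X_0$. **Q.e.d. (Lemma 5.4)**

**Lemma 5.5.** *Let $R$ be the least reflexive relation on $\{x,m_1,m_2,m_3,y\}$ with $m_1\,R\,m_2\,R\,m_3$ and with $x\,R\,m_j\,R\,y$ for $j=1,2,3$. Whatever the labels, $R$ has no $N$-realization that uses neither general rules nor conjunction.*

**Proof of Lemma 5.5.** Suppose there is one. Then $X_x\not\lesssim_{\rm P2}X_y$. This holds also for $N={\rm P3}$, because the additional implication of P3 is inherited along $x\,R\,m_1\,R\,y$. So some closed set $H$ avoids the conclusions of $X_x$ and $X_y$ and activates $X_x$, but not $X_y$.

Without conjunction, a derivation uses at most one element of $H$. We may therefore assume $|H|\le1$. By Corollary 3.2, $H$ contains the conclusion of each $X_{m_j}$. So these three conclusions coincide, and (T2) yields $m_1\,R\,m_3$, a contradiction. **Q.e.d. (Lemma 5.5)**

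The three examples and the two lemmas settle all eight languages.

**Theorem 5.6.** *Let $N\in\{\rm P2,P3\}$. Fix a set of admitted features, and consider the finite propositional specifications that use no other of the three features.*

1. *For some such specification, neither $\lesssim_N$ nor $<_N$ is transitive.*
2. *Some such specification has an $N$-cycle iff general rules or recursion are admitted.*
3. *Every finite reflexive relation has, for suitable labels, an $N$-realization of this kind iff general rules are admitted, or both conjunction and recursion are.*

*The same holds if only minimal arguments are considered.*

## 6 Efficiency Considerations

The realizations above spend at least one rule on each argument. We now realize relations on exponentially many arguments. Transitive closure and acyclicity refer to *all* arguments of a specification, so we must also ensure that unintended arguments create neither shortcuts nor cycles.

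### 6.1 From Circuits to Specifications

Let $n\ge1$, and let a relation $E$ on $\{0,1\}^n$ be given by a Boolean circuit with gates $\neg,\wedge,\vee$ of fan-in at most two. Its size, including its inputs, is denoted by $|E|$.

We use three *layers* $i\in\mathbb Z/3$, each with its own conclusion. An argument of layer $i$ stores a string in its choice of defeasible rules. Certain closed sets read this string and test whether an argument of layer $i+1$ stores one of its $E$-successors. These sets contain the conclusion of layer $i+2$, so they do not affect the following comparison.

**Example 6.1 (The Specification $\mathcal S_E$).** With $j\in\{1,\dots,n\}$ and $b\in\{0,1\}$, we take the following atoms:

- *goals* $c_0,c_1,c_2$;
- *switches* $d_1,d_2,d_3$;
- *bits* $t^i_{j,b}$;
- *probes*, namely $p_1,p_2,p_3$ and the elements of the sets $Q^i:=\{q^i_*\}\cup\{q^i_{j,b}\mid j,b\}$.

For $s\in\{0,1\}^n$, put $t^i[s]:=\{t^i_{j,s_j}\mid 1\le j\le n\}$. Let ${\rm Full}(t^i):=\bigwedge_j(t^i_{j,0}\vee t^i_{j,1})$. Define $q^i[s]$ and ${\rm Full}(q^i)$ in the same way.

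We eliminate negation by the usual double-rail method [Goldschlager, 1977]: each gate is replaced by two, which compute its value and its complement by De Morgan's laws. This gives a monotone circuit $E^+_i$ with inputs $q^{i-1}_{j,b}$ and $t^i_{j,b}$. When its true inputs are exactly $q^{i-1}[r]\cup t^i[s]$, it is true iff $r\,E\,s$. Define
$$\begin{aligned}
\Psi_i&:=(d_1\wedge d_2)\ \vee\ \Bigl(\bigwedge_j\bigvee_b(t^i_{j,b}\wedge q^i_{j,b})\Bigr)\ \vee\ q^{i-1}_*\ \vee\ \bigl({\rm Full}(q^{i-1})\wedge E^+_i\bigr),\\
\Phi_i&:=\Bigl(\bigvee_j(t^i_{j,0}\wedge t^i_{j,1})\Bigr)\ \vee\ \bigl({\rm Full}(t^i)\wedge\Psi_i\bigr).
\end{aligned}$$
We regard the $\Phi_i$ as monotone circuits with binary gates, no gate being shared between layers.

The *inner atoms of layer $i$* are its bits, an atom $o_i$, and one atom for each gate of $\Phi_i$. Switches, probes and inner atoms are called *auxiliary*. Each auxiliary atom $u$ has a new atom $\hat u$ as its *key*. Finally, there are four atoms $k,l_1,l_2,l_3$.

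The facts are $k,l_1,l_2,l_3,\hat d_1,\hat d_2,\hat d_3$. The defeasible rules are
$$\delta(u):=(u\leftarrow\hat u)\qquad\text{for each switch and each bit }u.$$
The general rules are the following.

- **(G1)** $\hat u\Leftarrow k$, for each probe and each inner atom $u$.
- **(G2)** $u\Leftarrow\hat u\wedge d_3$, for each probe $u$.
- **(G3)** $o_i\Leftarrow\hat o_i\wedge t$, for each bit $t$ of layer $i$.
- **(G4)** For a gate $u=v\wedge v'$ of $\Phi_i$, the rule $u\Leftarrow\hat u\wedge o_i\wedge v\wedge v'$. For a gate $u=v\vee v'$ of $\Phi_i$, the rules $u\Leftarrow\hat u\wedge o_i\wedge v$ and $u\Leftarrow\hat u\wedge o_i\wedge v'$.
- **(G5)** $c_i\Leftarrow l_h\wedge p_h\wedge d_h$, for all $i$ and $h\in\{1,2,3\}$.
- **(G6)** $c_i\Leftarrow k\wedge u$, whenever $u$ is the output gate of $\Phi_i$, an inner atom of a layer other than $i$, or an element of $Q^{i+1}$.

This specification is non-recursive and free of negation. It has size $O(|E|)$ and can be computed in polynomial time. The set $\mathfrak T(\Pi)$ consists of the facts and the keys. All switches, probes and goals lie in $\mathfrak T(\Pi\cup\Delta)$. We write $K$ for the closed set consisting of $k$ and the heads of (G1).

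### 6.2 Comparing Arguments for the Goals

For $\mathcal A\subseteq\Delta$, let $D(\mathcal A)$ be the set of switch rules in $\mathcal A$. The *type* of a pair $(\mathcal A,c_i)$ is

- *overfull* if $\mathcal A$ contains a bit rule of another layer, or both $\delta(t^i_{j,0})$ and $\delta(t^i_{j,1})$ for some $j$;
- *exact* if its bit rules are precisely those for $t^i[s]$, for some string $s$ called its *code*;
- *partial* otherwise.

**Lemma 6.2.** *Let $H$ be closed, $\mathcal A\subseteq\Delta$, and $B:=\mathfrak T(H\cup D(\mathcal A)\cup\Pi^{\rm G})$.*

1. *Suppose that $k\notin H$ or that $H$ contains no inner atom. Then $H$ activates $(\mathcal A,c_i)$ iff one of the following holds:*
   - *$c_i\in B$;*
   - *$k\in H$ and the pair is overfull;*
   - *$k\in H$, the pair is exact with code $s$, and $B\cup t^i[s]$ satisfies $\Psi_i$.*
2. *Suppose that $H$ contains neither $c_i$ nor $c_{i'}$, where $i\ne i'$. Then item 1 applies, and $B$ contains both of these goals or neither.*

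**Proof of Lemma 6.2.** *Item 1.* Put $M:=\mathfrak T(H\cup\mathcal A\cup\Pi^{\rm G})$. Facts, keys, switches and probes do not depend on inner atoms, so $M$ and $B$ agree on them. If $k\notin H$, then (G6) never applies, so $M$ and $B$ also agree on goals.

Now let $k\in H$. Then $K\subseteq H$, and neither $H$ nor $B$ contains an inner atom. The bits in $M$ are those whose rules are in $\mathcal A$. If $M$ has no bit of some layer, then it has no inner atom of that layer, by (G3) and (G4). If it has one, then it contains exactly those gates of the layer that evaluate to true. As $\Phi_i$ is false when all its bits are false, its output gate lies in $M$ iff $\Phi_i$ evaluates to true.

Hence $c_i\in M$ iff $c_i\in B$, or $\mathcal A$ has a bit rule of another layer, or $\Phi_i$ evaluates to true. By the form of $\Phi_i$, this is the claim.

*Item 2.* By (G6), a closed set containing $k$ and an inner atom contains two goals, hence $c_i$ or $c_{i'}$. So item 1 applies.

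Suppose $c_i\in B$. If it is derived by (G5), then $B$ contains all goals. If it is derived by (G6), then $k\in H$, so $B$ has no inner atom and the rule uses a probe. This probe is not in $H$, since $H$ is closed and $c_i\notin H$. It was therefore derived by (G2), and $d_3\in B$. Because $K\subseteq B$, the set $B$ contains all probes, and so all goals. The case $c_{i'}\in B$ is symmetric. **Q.e.d. (Lemma 6.2)**

We will use five closed sets as *tests*. None of them contains a goal. By Lemma 6.2(1), they behave as follows.

| Test | It activates $(\mathcal A,c_i)$ iff |
|---|---|
| $P_h:=\{l_h,p_h,\hat d_h\}$ for $h=1,2,3$ | $\delta(d_h)\in\mathcal A$ |
| $K$ | the pair is overfull |
| $K\cup\{d_1,d_2\}$ | the pair is overfull or exact |

Thus the tests that activate an argument for a goal determine its switch rules and its type.

**Lemma 6.3.** *Let $Y$ and $Y'$ be exact arguments with the same switch rules, with conclusions $c_i$ and $c_{i'}$ and with codes $r$ and $s$, respectively. Then $Y\lesssim_NY'$ iff $Y=Y'$, or $i'=i+1$ and $r\,E\,s$. Consequently, $Y<_NY'$ iff $i'=i+1$ and $r\,E\,s$.*

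**Proof of Lemma 6.3.** No goal lies in $\mathfrak T(\Pi)$, so it suffices to treat P2. We use Lemmas 3.1(2) and 6.2.

Let $i'=i+1$ and $r\,E\,s$. Let a closed set $H$ without $c_i$ and $c_{i+1}$ activate $Y$. The set $B$ is the same for both arguments. If it contains both goals, then $H$ activates $Y'$.

Otherwise it contains neither, $k\in H$, and $B\cup t^i[r]$ satisfies $\Psi_i$. Since $c_{i+1}\notin B$, (G6) shows that $B$ is disjoint from $Q^{i+2}=Q^{i-1}$. So one of the first two disjuncts of $\Psi_i$ holds: $\{d_1,d_2\}\subseteq B$ or $q^i[r]\subseteq B$. Accordingly, $B\cup t^{i+1}[s]$ satisfies the first disjunct of $\Psi_{i+1}$ or, by monotonicity, the last. Thus $H$ activates $Y'$.

For the converse, we give a refuting closed set in each remaining case. These sets contain no key of a switch, so $B=H$ for them.

- Let $i'\in\{i,i+1\}$, and take $H:=K\cup q^i[r]\cup\{c_{i-1}\}$. It activates $Y$. For $i'=i$, it activates $Y'$ only if $s=r$, that is, $Y'=Y$. For $i'=i+1$, it activates $Y'$ only if $r\,E\,s$.
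- Let $i'=i-1$, and take $H:=K\cup\{q^{i-1}_*,c_{i+1}\}$. It activates $Y$ by the third disjunct of $\Psi_i$. It does not activate $Y'$, as $H\cup t^{i-1}[s]$ satisfies no disjunct of $\Psi_{i-1}$.

In each case, $H$ contains neither $c_i$ nor $c_{i'}$. **Q.e.d. (Lemma 6.3)**

We define the *standard arguments* by
$$X_{i,s}:=\bigl(\{\delta(d_1),\delta(d_2)\}\cup\{\delta(t)\mid t\in t^i[s]\},\ c_i\bigr).$$
These are indeed arguments, and they are minimal. To see this, apply Lemma 6.2(1) to $H=\mathfrak T(\Pi)$ and a subset of the displayed rules. Then $B$ contains no probe and no goal, and the pair is not overfull. So $c_i$ is derived iff the subset contains all $n$ bit rules and both switch rules.

### 6.3 No Shortcuts and No Further Cycles

**Lemma 6.4.** *Every $\lesssim_N$-chain that begins and ends with a standard argument consists of standard arguments.*

**Proof of Lemma 6.4.** It suffices to treat P2. For $h=1,2$ we have
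$$\mathfrak T(P_h\cup\Delta\cup\Pi^{\rm G})=P_h\cup\{d_h,c_0,c_1,c_2\}.$$
These two sets have only the goals in common. Hence an argument activated by both $P_1$ and $P_2$ has a goal as its conclusion. As these closed sets contain no goal, Definition 2.2 shows that both also activate the next argument of the chain. Both activate the first argument, so by induction all conclusions on the chain are goals.

By Corollary 3.2, the set of activating tests can now only grow along the chain. It is the same at both ends, and so it is constant. Thus every argument on the chain is exact, with switch rules $\delta(d_1)$ and $\delta(d_2)$. **Q.e.d. (Lemma 6.4)**

**Lemma 6.5.** *Every $N$-cycle of $\mathcal S_E$ consists of exact arguments for goals, all with the same switch rules.*

**Proof of Lemma 6.5.** It suffices to consider a P2-cycle.

*No conclusion lies in $\mathfrak T(\Pi)$.* Let $L\in\mathfrak T(\Pi)$. Within $\Delta\cup\Pi^{\rm G}$, only (G1) can have head $L$, and no rule has head $k$. So a closed set activates $(\mathcal A,L)$ only if it contains $L$. Hence $(\mathcal A,L)\lesssim_{\rm P2}Y$ for every argument $Y$, and $Y<_{\rm P2}(\mathcal A,L)$ is impossible.

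*No conclusion is auxiliary.* List the auxiliary atoms in this order: switches, probes, bits, the $o_i$, and then the gates in topological order. The condition of a rule with auxiliary head $v$ consists of $\hat v$ and possibly some earlier auxiliary atoms.

Suppose that $u$ is the earliest auxiliary conclusion on the cycle. Let $S$ be the set of keys of $u$ and of all earlier auxiliary atoms. This set is closed and contains no conclusion of the cycle. By induction along the list, it activates every argument for $u$ or for an earlier auxiliary atom. By Corollary 3.2, it then activates the whole cycle.

But $S\cup\Delta\cup\Pi^{\rm G}$ derives no goal, because $k,l_1,l_2,l_3$ are missing. Nor does it derive an auxiliary atom later than $u$, because its key is missing. So all conclusions equal $u$, contrary to Corollary 4.7.

*The arguments are exact.* We now know that all conclusions are goals. By Corollary 3.2, all arguments on the cycle are activated by the same tests. They therefore have the same switch rules and the same type.

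By Corollary 4.7, some step $Y<_{\rm P2}Y'$ changes the conclusion. If the common type were overfull or partial, then by Lemma 6.2 every closed set avoiding both conclusions would activate both arguments or neither. This would give $Y'\lesssim_{\rm P2}Y$, a contradiction. **Q.e.d. (Lemma 6.5)**

Lemmas 6.3–6.5 immediately give the following.

**Theorem 6.6.** *For $N\in\{\rm P2,P3\}$, the specification $\mathcal S_E$ has these properties.*

1. *$X_{i,r}<_NX_{i',s}$ iff $i'=i+1$ and $r\,E\,s$. On the standard arguments, $\lesssim_N$ is the reflexive closure of this relation.*
2. *No $\lesssim_N$-chain between standard arguments passes through any other argument.*
3. *There is an $N$-cycle of length $m$ iff $3$ divides $m$ and $E$ has a closed walk of length $m$. In this case there is such a cycle of standard, hence minimal, arguments.*

### 6.4 Long Cycles and the Cost of the Transitive Closure

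**Corollary 6.7.** *For each $n\ge1$, there is a non-recursive, negation-free propositional specification of size $O(n)$ such that, for $N\in\{\rm P2,P3\}$,*

- *there are $N$-cycles, and the shortest has length $3\cdot2^n$;*
- *there are two arguments for which the shortest $\lesssim_N$-chain from the first to the second has $3\cdot2^n-1$ steps.*

*This holds both for all arguments and for minimal arguments.*

**Proof of Corollary 6.7.** Read strings as binary numbers, and let $r\,E\,s$ mean $s\equiv r+1\pmod{2^n}$. This relation has a circuit of size $O(n)$. Since $3$ and $2^n$ are coprime, both claims follow from Theorem 6.6, the second with $X_{0,0}$ and $X_{2,2^n-1}$. **Q.e.d. (Corollary 6.7)**

A specification of size $m$ has at most $m2^m$ arguments. So these lengths are optimal up to a constant factor in the exponent.

**Theorem 6.8.** *For $N\in\{\rm P2,P3\}$ and finite propositional specifications, each of the following problems is PSPACE-complete:*

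1. *Is a given pair of arguments in the transitive closure of $\lesssim_N$?*
2. *Is it in the transitive closure of $<_N$?*
3. *Is there an $N$-cycle?*

*This holds whether all arguments or only minimal arguments are admitted, and already for non-recursive specifications without negation.*

**Proof of Theorem 6.8.** *Membership.* Propositional theories can be computed in polynomial time. So arguments can be recognized in polynomial time, and so can minimal arguments, by trying to delete each single rule. A comparison can be decided in polynomial space by running through all sets $H$. A chain or cycle can be guessed step by step, storing only a constant number of arguments. Membership follows from NPSPACE = PSPACE [Savitch, 1970].

*Hardness.* We use the standard description of computations by circuits. Fix a PSPACE-complete language and a deterministic polynomial-space machine deciding it. For a given input, encode the configurations by strings of polynomial length $p$, and let $\gamma_0$ be the initial one. In polynomial time we can build circuits for the acceptance test and for a successor function $f$ that fixes halting configurations. The machine halts within $2^p-1$ steps.

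Let $E$ be the following relation on pairs $(\gamma,\tau)$ with $\gamma\in\{0,1\}^p$ and $0\le\tau<2^p$:
$$\begin{aligned}
(\gamma,\tau)\ &E\ (f(\gamma),\tau+1)&&\text{if }\tau<2^p-1,\\
(\gamma,2^p-1)\ &E\ (\gamma_0,0)&&\text{if }\gamma\text{ is accepting.}
\end{aligned}$$
Every closed walk uses a step of the second kind, and so passes through $s_0:=(\gamma_0,0)$. Hence there is no closed walk if the input is rejected. If it is accepted, then every positive multiple of $2^p$ is the length of a closed walk at $s_0$. These multiples include lengths congruent to $0$ and to $1$ modulo $3$.

By Theorem 6.6, acceptance is therefore equivalent to the existence of an $N$-cycle in $\mathcal S_E$. It is also equivalent to the existence of a $\lesssim_N$-chain, and of a $<_N$-chain, from $X_{0,s_0}$ to $X_{1,s_0}$. Since standard arguments are minimal, these equivalences hold under both conventions. **Q.e.d. (Theorem 6.8)**

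By contrast, a single comparison of propositional arguments lies in coNP, because one set $H$ suffices to witness a failure of the condition on activation. The same is true of the quasi-ordering CP [Wirth & Stolzenburg, 2013, Definition 5.11]. So, unless coNP = PSPACE, the transitive closure of P3 is harder to decide than CP.

## 7 Conclusion

Among finitely many arguments, Poole's specificity obeys reflexivity and the condition (T1) or (T2). No further constraint connects the comparisons with the equalities between conclusions. In particular, its strict preferences cannot always be extended to an ordering.

For P2 and P3 on finite propositional specifications, such an extension always exists if general rules and recursion are both absent. In general, deciding its existence is PSPACE-complete, since it is equivalent to the absence of cycles. These results support the decision of Wirth and Stolzenburg to change the definition instead of passing to the transitive closure.

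We have not treated the questions of §§5 and 6 for P1, nor the complexity of these problems for specifications with variables.

## References

[García & Simari, 2004] A. J. García and G. R. Simari. Defeasible logic programming: an argumentative approach. *Theory and Practice of Logic Programming* 4:95–138.

[Goldschlager, 1977] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2):25–29.

[Goldsmith et al., 2008] J. Goldsmith, J. Lang, M. Truszczyński and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research* 33:403–432.

[Poole, 1985] D. L. Poole. On the comparison of theories: preferring the most specific explanation. *Proc. 9th IJCAI*, pp. 144–147.

[Savitch, 1970] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4:177–192.

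[Simari & Loui, 1992] G. R. Simari and R. P. Loui. A mathematical treatment of defeasible reasoning and its implementation. *Artificial Intelligence* 53:125–157.

[Stolzenburg et al., 2003] F. Stolzenburg, A. J. García, C. I. Chesñevar and G. R. Simari. Computing generalized specificity. *Journal of Applied Non-Classical Logics* 13:87–113.

[Wirth & Stolzenburg, 2013] C.-P. Wirth and F. Stolzenburg. *David Poole's Specificity Revised.* SEKI Report SR–2013–01, arXiv:1308.4943, version of Nov. 22, 2013. Short version in *Proc. KR 2014*, pp. 168–177.

[Wirth & Stolzenburg, 2016] C.-P. Wirth and F. Stolzenburg. A series of revisions of David Poole's specificity. *Annals of Mathematics and Artificial Intelligence* 78. DOI 10.1007/s10472-015-9471-9.
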